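\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[lmargin=2cm,rmargin=2cm,tmargin=2cm,bmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\N}{\mathbf{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Id}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}

\begin{document}

\title{A short proof of the exponential decay of $h_{sep}$ under tensoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

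\begin{abstract}
Let $0\leq M\leq\Id$ be a test on a finite-dimensional bipartite system, which separable states pass with probability at most $1-\delta$, and let $r$ be its Hilbert--Schmidt norm. Lancien and Winter used a constrained de Finetti reduction to bound by $(1-\delta^2/5r^2)^n$ the probability that a separable state passes $n$ parallel copies of the test.

We give an elementary, self-contained proof of the bound $(1-\delta/(1+s))^n$, where $s=\max(1,r^2)$. It consists in observing that $(M^2+s\Id)/(1+s)$ is a separable operator lying above $M$. The Lancien--Winter bound follows whenever $r^2\geq 2\delta/5$. This includes the whole range in which the original proof applies, and some restriction is necessary, because their inequality is false for small $r$. The same two lemmas also give a concentration bound.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

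Repeating a test should make it harder to pass. For two unentangled provers, as in the complexity class $\mathrm{QMA}(2)$, this is not obvious: each prover may entangle their own registers across the repetitions, and success in one test can then create entanglement between the provers in the others. The relevant quantity is the support function of the set of separable states. For an operator $M\geq0$ on $\A\otimes\B$, it is given by
\[
  h_{sep}(M)=\max\left\{\Tr\left[M(\alpha\otimes\beta)\right] \ :\ \alpha \text{ a state on } \A,\ \beta \text{ a state on } \B\right\},
\]
and it is not multiplicative in general \cite{WH,Montanaro}. The main theorem of Lancien and Winter \cite[Theorem 3.3]{LW} asserts that it still decays exponentially across the cut $\A^n{:}\B^n$. Namely, for $0\leq M\leq\Id$, $r=\|M\|_2$ and $0<\delta<1$,
\begin{equation}
  \label{eq:LW}
  h_{sep}(M)\leq1-\delta\ \Rightarrow\ h_{sep}(M^{\otimes n})\leq\left(1-\frac{\delta^2}{5r^2}\right)^n.
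\end{equation}
(This tacitly requires $r$ not to be too small, see Remark \ref{rem:small-r}.) Their proof combines a constrained de Finetti reduction, a tensorization inequality for the fidelity with separable states, and a lower bound on distinguishability under separable measurements. A limiting argument then removes a polynomial pre-factor. They also mention an earlier proof by other techniques, without a reference, and we have not been able to identify it.

Recently, Nilsson \cite{Nilsson} and, independently, Guo, Yao and Zhou \cite{GYZ} obtained the stronger, dimension-free bound $h_{sep}(M^{\otimes n})\leq h_{sep}(M)^{n/2}$ (see also \cite{Yang}). The proof in \cite[Section 2]{GYZ} pairs $M$ with its complex conjugate and uses polar decompositions and reflections to find a permutation-symmetric optimizer. It ends, again, with a de Finetti type bound and the removal of a polynomial pre-factor. We do not recover that result. Our purpose is to show that \eqref{eq:LW} needs no symmetrization, no fidelities and no limit, and follows from looking at one operator on a single copy:
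\[
  S=\frac{M^2+s\Id}{1+s},\quad\text{where } s=\max(1,r^2).
\]
This operator is separable, dominates $M$, and satisfies $h_{sep}(S)\leq1-\delta/(1+s)$.

The two lemmas that we use are known, and we prove both in full. The first is a form of the fact that a sufficiently noisy depolarizing channel breaks entanglement \cite{HH} (see \cite{Nechita} for its use as a separability criterion, and \cite{VT} for the related case of a pure state mixed with noise). The second is the multiplicativity of $h_{sep}$ on separable operators, due to Harrow and Montanaro \cite[Lemma 10]{HM}; the same conditioning idea appears in \cite{Piani}. The strategy of passing to a multiplicative upper bound is that of \cite{Montanaro}, and a separable majorant is used to repeat one particular protocol in \cite[Lemma 4.1]{DHLN}. What we add is the choice of $S$, which works for every test. Squaring $M$ turns its Hilbert--Schmidt norm into a trace, and this also makes the separable ball theorem of Gurvits and Barnum \cite{GB} unnecessary.

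The two lemmas are in Subsection \ref{subsec:facts}. In Subsection \ref{subsec:decay} we deduce the exponential decay, and in Subsection \ref{subsec:concentration} the concentration bound. Section \ref{sec:conclusion} discusses the limits of the method.

\section{Exponential decay and concentration of $h_{sep}$ via separable majorants}
\label{sec:main}

\subsection{Two facts about separable operators}
\label{subsec:facts}

All Hilbert spaces are complex and finite-dimensional. An operator on $\A\otimes\B$ is called \emph{separable} if it is a finite sum $\sum_u P_u\otimes Q_u$ with $P_u,Q_u\geq0$. Note that $h_{sep}$ is monotone for the matrix order.

\begin{lemma}[Cf.~\cite{HH}]
\label{lemma:separable}
Let $K\geq0$ be an operator on $\A\otimes\B$, and let $s\geq\Tr K$. Then $K+s\Id$ is separable.
\end{lemma}

\begin{proof}
Write $K=\sum_{j,k}\ketbra{j}{k}\otimes K_{jk}$ in an orthonormal basis of $\A$. Let $\ket{x}=\sum_jx_j\ket{j}$, where the $x_j$ are independent, uniformly distributed cube roots of unity, and set
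\[
  K_x=(\bra{x}\otimes\Id)K(\ket{x}\otimes\Id)=\sum_{l,m}\bar{x}_lx_mK_{lm}\geq0.
\]
The average of $x_j\bar{x}_k\bar{x}_lx_m$ is $1$ if $(l,m)=(j,k)$ or $(j,l)=(k,m)$, and $0$ otherwise. Hence
\[
  K+s\Id=\E\big[\proj{x}\otimes K_x\big]+\sum_j\proj{j}\otimes\Big(s\Id-\sum_{l\neq j}K_{ll}\Big).
\]
The right-hand side is separable, because $\sum_{l\neq j}K_{ll}\leq\Tr_{\A}K\leq s\Id$.
\end{proof}

\begin{lemma}[Cf.~{\cite[Lemma 10]{HM}}]
\label{lemma:multiplicative}
Let $0\leq X\leq S$ be operators on $\A\otimes\B$, with $S$ separable. Then $h_{sep}(X^{\otimes n})\leq h_{sep}(S)^n$ for all $n\in\N$.
\end{lemma}

\begin{proof}
Write $S=\sum_uP_u\otimes Q_u$ with $P_u,Q_u\geq0$, and let $N\geq0$ act on $\A'\otimes\B'$. Given states $\alpha$ on $\A\otimes\A'$ and $\beta$ on $\B\otimes\B'$, the operators $\alpha_u=\Tr_{\A}[(P_u\otimes\Id)\alpha]$ and $\beta_u=\Tr_{\B}[(Q_u\otimes\Id)\beta]$ are positive semidefinite. Since $X\otimes N\leq S\otimes N$,
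\[
  \Tr\left[(X\otimes N)(\alpha\otimes\beta)\right]
  \leq\sum_u\Tr\left[N(\alpha_u\otimes\beta_u)\right]
  \leq h_{sep}(N)\sum_u\Tr\alpha_u\Tr\beta_u
  =h_{sep}(N)\Tr\left[S(\alpha_{\A}\otimes\beta_{\B})\right],
\]
where $\alpha_{\A},\beta_{\B}$ are the reduced states. So $h_{sep}(X\otimes N)\leq h_{sep}(S)\,h_{sep}(N)$. Take $N=X^{\otimes (n-1)}$ and induct on $n$.
\end{proof}

\subsection{Weak multiplicativity of $h_{sep}$}
\label{subsec:decay}

\begin{theorem}
\label{th:decay}
Let $0\leq M\leq\Id$ be an operator on $\A\otimes\B$ with $h_{sep}(M)\leq1-\delta$, where $0<\delta<1$. Set $r=\|M\|_2$ and $s=\max(1,r^2)$. Then, for all $n\in\N$,
\[
  h_{sep}(M^{\otimes n})\leq\left(1-\frac{\delta}{1+s}\right)^n.
\]
\end{theorem}

\begin{proof}
The operator $S=(M^2+s\Id)/(1+s)$ is separable by Lemma \ref{lemma:separable}, since $\Tr M^2=r^2\leq s$. It dominates $M$, since $(1+s)(S-M)=(\Id-M)(s\Id-M)\geq0$. Finally, $M^2\leq M$ gives $h_{sep}(S)\leq(1-\delta+s)/(1+s)$. Now apply Lemma \ref{lemma:multiplicative}.
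\end{proof}

\begin{corollary}[Cf.~{\cite[Theorem 3.3]{LW}}]
\label{cor:LW}
Under the assumptions of Theorem \ref{th:decay}, if $r^2\geq2\delta/5$, then for all $n\in\N$,
\[
  h_{sep}(M^{\otimes n})\leq\left(1-\frac{\delta^2}{5r^2}\right)^n.
\]
In particular, this holds for every $\delta$ when $r^2\geq2/5$, for instance when $\|M\|_{\infty}=1$.
\end{corollary}

\begin{proof}
If $r\geq1$, then $\delta/(1+s)\geq\delta/2r^2\geq\delta^2/5r^2$. If $r<1$, then $\delta/(1+s)=\delta/2\geq\delta^2/5r^2$ by the assumption on $r$.
\end{proof}

This completes the proof of \eqref{eq:LW} in the stated range. The next remark explains why that range is restricted, and why nothing established in \cite[Theorem 3.3]{LW} is lost.

\begin{remark}
\label{rem:small-r}
Statement \eqref{eq:LW} is printed in \cite{LW} with no condition on $r$, and in that generality it is false. For $M=\frac{1}{3}\proj{1}\otimes\proj{1}$ and $\delta=2/3$, it reads $3^{-n}\leq5^{-n}$. What the proof in \cite{LW} gives is $h_{sep}(M^{\otimes n})\leq(1-\eta)^n$, with
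\[
  \eta=\frac{\delta^2}{\big(r+\sqrt{r^2+\delta}\big)^2}.
\]
It then uses $\eta\geq\delta^2/5r^2$, which is equivalent to $r^2\geq\delta/(5-2\sqrt5)\approx1.89\,\delta$. Corollary \ref{cor:LW} covers this range.

The bound $(1-\eta)^n$ itself is also recovered for every $r$. Indeed, $\eta\leq\delta^2/4r^2$ and $\eta\leq\delta/(1+2r)$. For $r\geq1/2$ these give $\eta\leq\delta/(1+s)$, and Theorem \ref{th:decay} applies. For $r<1/2$ they give $\eta\leq1-r$, and the trivial bound $h_{sep}(M^{\otimes n})\leq\|M\|_{\infty}^n\leq r^n$ is enough.
\end{remark}

\begin{remark}
\label{rem:dimension}
The proof of Lemma \ref{lemma:separable} only uses $\Tr_{\A}K\leq s\Id$. So Theorem \ref{th:decay} holds for any $s\geq1$ such that $\Tr_{\A}M^2\leq s\Id$, and in particular for $s=\dim\A$. By symmetry, $h_{sep}(M^{\otimes n})\leq(1-\delta/(1+d))^n$ with $d=\min(\dim\A,\dim\B)$. This improves on the rate of order $\delta^4/d^4$ obtained through squashed entanglement in \cite[Section 4]{LW}.
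\end{remark}

\subsection{Concentration}
\label{subsec:concentration}

In \cite{LW}, an advantage claimed for the de Finetti approach is that it also controls the probability of passing at least $t$ of the $n$ tests. Separable majorants do this too. The event in question is described by the operator
\[
  M^{(t/n)}=\sum_{I\subset[n],\,|I|\geq t}M^{\otimes I}\otimes(\Id-M)^{\otimes I^c}.
\]

\begin{theorem}
\label{th:concentration}
Under the assumptions of Theorem \ref{th:decay}, let $0<\alpha\leq\delta$ and let $n,t\in\N$ satisfy $t\geq(1-\delta+\alpha)n$. Then
\[
  h_{sep}\big(M^{(t/n)}\big)\leq\exp\left(-n\frac{\alpha^2}{2+r^2}\right).
\]
For $r^2\geq1/2$, this implies the bound $\exp(-n\alpha^2/5r^2)$ of \cite[Theorem 3.4]{LW}.
\end{theorem}

\begin{proof}
We may assume that $r>0$. Let $\lambda>0$, set $c=\lambda^2r^2/4$, and let $K$ be the positive part of $\lambda M-c\Id$. Since $\lambda y-c\leq y^2/r^2$ for all real $y$, we have $\Tr K\leq1$. So $S=K+(1+c)\Id$ is separable by Lemma \ref{lemma:separable}. Moreover,
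\[
  \Id+\lambda M\leq S\leq(1+c)\Id+\lambda M,
\]
and hence $h_{sep}(S)\leq1+c+\lambda(1-\delta)$. Expanding the tensor power of $\Id+\lambda M=(1+\lambda)M+(\Id-M)$ shows that $(1+\lambda)^tM^{(t/n)}\leq(\Id+\lambda M)^{\otimes n}$. By Lemma \ref{lemma:multiplicative}, we get
\[
  h_{sep}\big(M^{(t/n)}\big)\leq(1+\lambda)^{-t}\big(1+c+\lambda(1-\delta)\big)^n
  \leq\exp\left(-n\alpha\lambda+n\lambda^2\,\frac{2+r^2}{4}\right).
\]
The last step uses $y-y^2/2\leq\ln(1+y)\leq y$ for $y\geq0$, together with $1-\delta+\alpha\leq1$. It remains to choose $\lambda=2\alpha/(2+r^2)$.
\end{proof}

Here too the bound of \cite{LW} needs some restriction on $r$, as shown by $M=\frac14\proj{1}\otimes\proj{1}$ with $\alpha=\delta=3/4$ and $t=n$.

\section{Conclusion and outlook}
\label{sec:conclusion}

The exponential decay of $h_{sep}$, at a rate depending on $\|M\|_2$, comes down to exhibiting a separable operator above $M$ whose value of $h_{sep}$ is below $1$. We chose the majorant for the simplicity of its decomposition, and a stronger input gives a better dependence on $r$. The theorem of Gurvits and Barnum \cite[Theorem 1]{GB} states that $\Id+\Delta$ is separable for every Hermitian $\Delta$ with $\|\Delta\|_2\leq1$. With it, one may take $S=(M+r\Id)/(1+r)$ in Lemma \ref{lemma:multiplicative}, and obtain $h_{sep}(M^{\otimes n})\leq(1-\delta/(1+r))^n$.

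No single-copy separable majorant can give a dimension-free rate, however. Let $P_+$ and $P_-$ be the projectors onto the symmetric and antisymmetric subspaces of $\C^d\otimes\C^d$, $d\geq2$, so that $h_{sep}(P_-)=1/2$. A separable $S\geq P_-$ has non-negative overlap with the swap operator $P_+-P_-$, and so $\Tr(SP_+)\geq\Tr(SP_-)\geq\Tr P_-$. Averaging over pairs of orthogonal unit vectors then gives
\[
  h_{sep}(S)\geq\frac12\left(\frac{\Tr(SP_+)}{\Tr P_+}+\frac{\Tr(SP_-)}{\Tr P_-}\right)\geq1-\frac{1}{d+1}.
\]
For $d\geq3$, the majorant of Remark \ref{rem:dimension} with $s=(d-1)/2$ attains this value. The dimension-free theorem of \cite{Nilsson,GYZ} therefore needs a different idea, and it would be interesting to know whether it has a comparably short proof.

\begin{thebibliography}{99}

\bibitem{DHLN}
A.~Della Schiava, A.~Hasegawa, F.~Le Gall and H.~Nishimura,
\emph{Reducing provers in distributed quantum verification},
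arXiv:2611.12600.

\bibitem{GYZ}
N.~Guo, P.~Yao and H.~Zhou,
\emph{Exact multiplicativity under conjugate pairing: $\mathrm{QMA}(k)$ parallel repetition, channel norms, and entanglement},
arXiv:2612.47141.

\bibitem{GB}
L.~Gurvits and H.~Barnum,
\emph{Largest separable balls around the maximally mixed bipartite quantum state},
Phys. Rev. A \textbf{66}, 062311 (2002); arXiv:quant-ph/0204159.

\bibitem{HM}
A.~W.~Harrow and A.~Montanaro,
\emph{Testing product states, quantum Merlin-Arthur games and tensor optimisation},
J. ACM \textbf{60}(1), 3 (2013); arXiv:1001.0017.

\bibitem{HH}
M.~Horodecki and P.~Horodecki,
\emph{Reduction criterion of separability and limits for a class of distillation protocols},
Phys. Rev. A \textbf{59}, 4206 (1999).

\bibitem{LW}
C.~Lancien and A.~Winter,
\emph{Flexible constrained de Finetti reductions and applications},
arXiv:1605.09013. We refer to the version of May 2016.

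\bibitem{Montanaro}
A.~Montanaro,
\emph{Weak multiplicativity for random quantum channels},
Commun. Math. Phys. \textbf{319}, 535 (2013); arXiv:1112.5271.

\bibitem{Nechita}
I.~Nechita,
\emph{On the separability of unitarily invariant random quantum states -- the unbalanced regime},
arXiv:1802.00067.

\bibitem{Nilsson}
Nilsson, preprint, cited here as reported in \cite[reference 42]{GYZ} and \cite[reference 9]{Yang}.

\bibitem{Piani}
M.~Piani,
\emph{Relative entropy of entanglement and restricted measurements},
Phys. Rev. Lett. \textbf{103}, 160504 (2009).

\bibitem{VT}
G.~Vidal and R.~Tarrach,
\emph{Robustness of entanglement},
Phys. Rev. A \textbf{59}, 141 (1999).

\bibitem{WH}
R.~F.~Werner and A.~S.~Holevo,
\emph{Counterexample to an additivity conjecture for output purity of quantum channels},
J. Math. Phys. \textbf{43}, 4353 (2002).

\bibitem{Yang}
D.~Yang,
\emph{Conditional entanglement of mutual information is dimension-independent faithful},
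arXiv:2612.41308.

\end{thebibliography}

\end{document}
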